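\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\bi}{\mathbf i}
\newcommand{\bj}{\mathbf j}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\var}{\mathrm{var}}

\title{Large Scale Correlation Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlation screening fails below a critical correlation, where false discoveries swamp the true ones. This paper determines what can still be learned about a sparse correlation network below that phase transition. We show that the correlated variables, the persistently correlated variables, and the copies of any fixed motif can be \emph{counted} at sample sizes for which no procedure can \emph{locate} them. Take $p$ Gaussian variables, $n\sim\beta\log p$ samples, and a network of bounded degree whose correlations lie in a given finite set. For every local count we obtain the exact exponent of the minimax risk, throughout the range where its motifs cannot be located. Each motif therefore has its own sharp phase transition. For weak correlations, counting a tree on $k\geq4$ vertices takes the fraction $(\sqrt k-1)/(\sqrt k+1)$ of the sample size needed for screening, and counting triangles takes the fraction $1/6$. When the correlation values are arbitrary and unknown, the fraction $(k-2)/(k-1)$ suffices for all motifs on $k$ vertices, and this constant is sharp for strong correlations. For persistent correlations we also give a necessary and sufficient condition at fixed $n$. The estimators are U-statistics in which every chance assembly of unrelated variables has mean exactly zero. The lower bounds apply to all estimators and come from an inequality for Poisson cluster processes.
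\end{abstract}

\section{Introduction}

Consider an experiment in which a large number $p$ of variables is measured on a small number $n$ of samples, and in which each variable is correlated with only a few others. The experimenter would like to know how many variables take part in a correlation, how many are hubs, how many remain correlated under every treatment, and whether the correlations form chains, triangles or other motifs. The usual approach is to threshold the sample correlation matrix and read the answers from the resulting graph.

Hero and Rajaratnam \cite{HR11} showed that this graph undergoes a phase transition. False discoveries proliferate once the threshold drops below
\begin{equation}\label{eq:rhoc}
\rho_c=\sqrt{1-c_n(p-1)^{-2/(n-4)}},
\end{equation}
where, for uncorrelated variables, $c_n\to1$ as $n\to\infty$. If $n\sim\beta\log p$, correlations of size $\rho$ lie above the limit of $\rho_c$ exactly when $\beta$ exceeds
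\begin{equation}\label{eq:betac}
\beta_c=\frac{2}{|\log(1-\rho^2)|}.
\end{equation}
They proposed extending the theory to triangles, chains and higher order motifs. Later they asked more broadly how the required sample size depends on the inference task \cite{HR16}.

We answer this question for the task of counting. The barrier (\ref{eq:betac}) is real for screening: when $\beta<\beta_c$, every procedure misclassifies a positive fraction of the variables in some network. It is not a barrier for counting. To each connected motif $C$ we attach an exponent $\cE_C(\beta)\leq1$, given by a finite dimensional variational formula. If $\cE_C(\beta)<0$, the number of copies of $C$ per variable cannot be estimated consistently. If $0\leq\cE_C(\beta)<1$, its minimax mean squared error is $p^{-\cE_C(\beta)+o(1)}$. The exponent reaches one exactly at the threshold for locating the copies, and this is always strictly above the threshold for counting them. Any other local count, such as the number of hubs, is a linear combination of motif counts, and its exponent is the smallest one in the combination.

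The single phase transition of screening is thus preceded by an infinite sequence of phase transitions for counting. Correlated pairs can be counted as soon as $n\to\infty$, however slowly. Every larger motif needs $n$ of order $\log p$, and we determine the constant. One consequence is that counting correlated \emph{variables} is harder than counting correlation \emph{parameters}, whenever a variable may have two partners. For variables whose correlation persists over $m$ treatments the exponent is explicit at every $\rho$, and the thresholds increase to $\beta_c$ as $m\to\infty$.

Two devices give these results. A count of sample motifs is biased by tuples assembled by chance from smaller true motifs, and this bias depends on the unknown network. We remove it exactly, by differentiating against the null density of the sample correlation matrix along a spanning tree. For the converse, we show that a Poisson background of small motifs limits how strongly \emph{any} bounded statistic can respond to the joint addition of $k$ variables. The two bounds involve the same mixture density, which is why they match for every motif.

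The work on correlation screening \cite{HR11,HR12,WRH23} and on the largest sample correlation \cite{CJ12} gives the distribution of false discoveries at high thresholds. It does not estimate the true network below them. Functionals of a covariance matrix, such as norms and spectral moments, are estimated in \cite{FRW15,KV17}, without sharp constants at $n\asymp\log p$. The closest results concern the broken sample problem. There a hidden matching of correlated pairs can be detected with far less data than is needed to recover it \cite{BH05,DCK19,EH23,JWX25}. This is the testing analogue of our case $k=2$, in which the counting threshold is $\beta=0$. We know of no earlier thresholds or minimax exponents for counting larger motifs. For independent normal means, the gap between estimating the proportion of signals and finding them is well known \cite{CJL07}, and some of our weak correlation limits agree with the detection boundary of Ingster \cite{I97} and Donoho and Jin \cite{DJ04}; see Section \ref{sec:auto}. Our lower bound borrows Poissonization from the estimation of distribution functionals, as in \cite{WY16}, and the idea of matching small subgraph counts from \cite{KW18}. Its analytic input is the Fock space identity of Last and Penrose \cite{LP11}.

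The paper is organized as follows. Section \ref{sec:prelim} gives the model and notation. Section \ref{sec:counting} states the general theory. Section \ref{sec:explicit} specializes it to auto-correlation and persistent-correlation counting, and Section \ref{sec:num} evaluates some thresholds. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

The same $p$ variables are observed under a fixed number $m\geq1$ of independent treatments. In treatment $t$ there are $n\geq3$ i.i.d.\ normal samples, with unknown means, unknown variances, and positive definite correlation matrix $\Gamma^t=(\gamma^t_{ij})$. We call $\Gamma=(\Gamma^1,\dots,\Gamma^m)$ a \emph{network} of size $p$. Its graph joins $i\neq j$ when $\gamma_{ij}^t\neq0$ for some $t$, and $c(\Gamma)$ is the number of connected components of this graph.

For an ordered tuple $\bi$ of $k$ distinct variables, $\Gamma_\bi$ is the restriction of $\Gamma$ to $\bi$ and $R_\bi$ is the corresponding list of sample correlation matrices. A network of fixed size $k$ is called a \emph{motif}. It has $\nu=mk(k-1)/2$ off-diagonal coordinates $e=(t,i,j)$, $i<j$, each of which we also regard as an edge between $i$ and $j$. The motifs of size $k$ form a bounded open set $\cQ_k\subset\mathbb R^\nu$. A \emph{copy} of the motif $C$ is a tuple $\bi$ with $\Gamma_\bi=C$.

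\medskip\noindent{\bf U-scores}

As in \cite{HR11}, centering and normalizing the data on variable $i$ in treatment $t$ gives a U-score $U_i^t$ on the unit sphere of $\mathbb R^{n-1}$. The sample correlation $r_{ij}^t$ is the inner product of $U_i^t$ and $U_j^t$. Write $U_i=(U_i^1,\dots,U_i^m)$. The joint law of the U-scores is unchanged if all scores in one treatment undergo a common orthogonal transformation. Disjoint sets of variables with no edge between them have independent U-scores. For an uncorrelated pair $r^2$ is $\mathrm{Beta}(\frac12,\frac{n-2}2)$, which is stochastically smaller than $\mathrm{Beta}(1,\frac{n-2}2)$. Hence the spherical cap probability satisfies
\begin{equation}\label{eq:cap}
P_0(\rho,n)=P(|r|>\rho)\leq(1-\rho^2)^{(n-2)/2}.
\end{equation}

\medskip\noindent{\bf Sparse models}

A \emph{sparse model} is a class $\cC$ of networks such that
\begin{enumerate}
\item[(i)] $\cC$ is closed under relabeling, restriction and direct sums;
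\item[(ii)] the graphs of its members have uniformly bounded degree;
\item[(iii)] the correlations take values in a finite set.
\end{enumerate}
The members of size $p$ form the finite set $\cC_p$. Examples are all row-sparse, or all block-sparse, networks of a given degree with values in a given finite set. The graph is unknown and need not split into small blocks. Condition (iii) is dropped in Section \ref{sec:unknown}.

\medskip\noindent{\bf Local counts}

A \emph{local count} of order $k_0$ is a parameter of the form
\begin{equation}\label{eq:local}
N(\Gamma)=\sum_{V\subset\{1,\dots,p\}}a(\Gamma_V),
\end{equation}
where $a$ is invariant under relabeling and vanishes except on connected motifs of sizes $2,\dots,k_0$. A motif $C\in\cC$ is \emph{active} if $a(C)\neq0$. We assume that there is at least one.

The number of copies of a connected motif is a local count. So is the number $N_\delta$ of variables of degree at least $\delta\geq1$, when degrees are at most $\Delta$. Indeed
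\[
1\{\deg\geq\delta\}=\sum_{j=\delta}^{\Delta}(-1)^{j-\delta}\binom{j-1}{\delta-1}\binom{\deg}{j}.
\]
Thus the active motifs of $N_\delta$ are those of sizes $\delta+1,\dots,\Delta+1$ in which some vertex is adjacent to all the others. The count $N_1$ is the number of variables that auto-correlation screening is meant to discover.

We measure accuracy by the minimax risk per variable,
\begin{equation}\label{eq:risk}
\cR=\inf_{\hat N}\ \sup\ p^{-2}E\big[(\hat N-N(\Gamma))^2\big].
\end{equation}
The infimum is over all functions of the data. The supremum is over $\Gamma\in\cC_p$ and over all means and variances.

\medskip\noindent{\bf Relevant divergence quantities}

Let $\KL(\Sigma\|\Sigma')$ be the Kullback--Leibler divergence between centered normal laws with covariances $\Sigma$ and $\Sigma'$. For $C,Q\in\cQ_k$ define
\begin{equation}\label{eq:rate}
I_C(Q)=\sum_{t=1}^m\min_{D}\KL(DQ^tD\,\|\,C^t),
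\end{equation}
where $D$ ranges over positive diagonal matrices. This is the large deviation rate for observing sample correlations $Q$ when the true correlations are $C$. It vanishes only at $Q=C$. The subscript $0$ refers to the motif with no edges, so that $I_0(Q)=-\frac12\sum_t\log\det Q^t$.

\section{Correlation counting}\label{sec:counting}

\subsection{The minimax risk of a local count}

For a connected motif $C\in\cC_k$, $k\geq2$, and for $\beta>0$, define the \emph{counting exponent}
\begin{equation}\label{eq:exponent}
\cE_C(\beta)=\max_{Q\in\cQ_k}\ \min_{B\in\cC_k}\ \Big\{2-c(B)+\beta\big(I_B(Q)-2I_C(Q)\big)\Big\}.
\end{equation}
The minimum is over all motifs $B$ in the model, connected or not. The term $B=C$ shows that $\cE_C(\beta)\leq1$. The following is the main result of the paper.

\begin{proposition}\label{prop:main}
Let $\cC$ be a sparse model and $N$ a local count. Let $p\to\infty$ and $n/\log p\to\beta\in(0,\infty)$. Put $\cE(\beta)=\min\{\cE_C(\beta):C\text{ active}\}$.
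\begin{enumerate}
\item[(a)] If $\cE(\beta)<0$, then $\liminf\cR>0$.
\item[(b)] If $0\leq\cE(\beta)<1$, then $\cR=p^{-\cE(\beta)+o(1)}$.
\item[(c)] If $\cE(\beta)=1$, then $\cR\leq p^{-1+o(1)}$.
\end{enumerate}
The upper bounds are attained by an exactly unbiased linear combination of U-statistics in the sample correlations.
\end{proposition}

Formula (\ref{eq:exponent}) is a signal to noise ratio. Of the order of $p$ copies of $C$, about $p^{1-\beta I_C(Q)}$ have sample correlations near $Q$. Up to $p^{c(B)-\beta I_B(Q)}$ copies of $B$ land in the same place. The exponent compares the square of the first number with the largest of the second. The best $Q$ generally differs from $C$, so it pays to count copies whose sample correlations are atypical.

In case (a) the proof gives more than inconsistency. It constructs two random networks whose counts differ by order $p$, while the total variation distance between the laws of their U-scores tends to zero.

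\subsection{Counting versus locating}

Define
\[
\beta^*(C)=\inf\{\beta>0:\cE_C(\beta)>0\},\qquad
\beta^\circ(C)=\max_{B\in\cC_k:\,c(B)\geq2}\frac{c(B)-1}{I_B(C)},
\]
and put $\bar\ell_C=\frac12\sum_t(k\log k-\log\det C^t)$. A procedure for locating $C$ outputs a list of $k$-tuples. Its errors are the copies it omits and the other tuples it includes.

\begin{proposition}\label{prop:locate}
Let $C\in\cC_k$ be connected, $k\geq2$.
\begin{enumerate}
\item[(a)] The function $\cE_C$ is continuous, strictly increasing on $(0,\beta^\circ(C)]$, and equal to one on $[\beta^\circ(C),\infty)$.
\item[(b)] $(k-2)/\bar\ell_C\leq\beta^*(C)\leq\frac{k-2}{k-1}\,\beta^\circ(C)$.
\item[(c)] Let $n/\log p\to\beta>0$. If $\beta>\beta^\circ(C)$, the copies of $C$ can be located with $o(p)$ expected errors, uniformly over $\cC_p$. If $\beta<\beta^\circ(C)$, the worst case expected number of errors of every procedure is at least a constant times $p$.
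\end{enumerate}
\end{proposition}

Every local count therefore has a sharp threshold,
\[
\beta^*(N)=\max\{\beta^*(C):C\text{ active}\}.
\]
Consistent estimation is possible above it and impossible below it. The threshold is zero if and only if all active motifs are pairs.

\subsection{Correlations of unknown size}\label{sec:unknown}

The estimator of Prop.~\ref{prop:main} uses the list of possible correlation values. The gain over screening does not depend on having such a list.

\begin{proposition}\label{prop:unknown}
Fix $0<\rho'<\rho<1$, $\epsilon>0$ and $\Delta$. Let $N$ be a local count of order $k_0$ for which $a(C)$ depends only on which coordinates of $C$ are non-zero. Consider all networks of degree at most $\Delta$ whose non-zero correlations have magnitude at least $\rho$, and whose principal submatrices of order at most $k_0$ have eigenvalues at least $\epsilon$. There is an estimator $\hat N$ such that, for all these networks, all $p$ and all $n\geq k_0+3$,
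\begin{equation}\label{eq:unknown}
p^{-2}E\big[(\hat N-N)^2\big]\leq K\left(\frac1{n^2}+\frac{(1+pP_0(\rho',n))^{k_0-1}}{p}\right),
\end{equation}
where $K$ does not depend on $n$, $p$ or the network.
\end{proposition}

By (\ref{eq:cap}), with $\rho'$ close to $\rho$, this estimator is consistent whenever
\begin{equation}\label{eq:suff}
n/\log p\to\beta>\frac{k_0-2}{k_0-1}\,\beta_c .
\end{equation}
For $k_0=2$ it is consistent whenever $n,p\to\infty$, at any relative rate. Note that $pP_0$ is essentially the mean number of false neighbors of a variable. Screening needs it to vanish, whereas (\ref{eq:unknown}) allows it to grow as a power of $p$. The next section shows that the fraction in (\ref{eq:suff}) cannot be replaced by a smaller one that is valid for all $\rho$.

\section{Correlation counting with explicit thresholds}\label{sec:explicit}

\subsection{Auto-correlation counting}\label{sec:auto}

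Let $m=1$. Let $\cG(\rho,\Delta)$ consist of the positive definite matrices $\mathbf I+\rho A_H$, where $A_H$ is the adjacency matrix of a graph $H$ of degree at most $\Delta$. We identify $H$ with its motif. For $r>0$ and $x\geq0$ define
\[
G_r(x)=\begin{cases}0,&x\leq r,\\ (x-r)^2/(4r),&r\leq x\leq3r,\\ x-2r,&x\geq3r,\end{cases}
\qquad\qquad
r_k=\begin{cases}0,&k=2,\\ 1/4,&k=3,\\ \dfrac{\sqrt k-1}{\sqrt k+1},&k\geq4.\end{cases}
\]

\begin{proposition}\label{prop:auto}
Consider the model $\cG(\rho,\Delta)$.
\begin{enumerate}
\item[(a)] Let $H$ be connected, with $k\geq2$ vertices, $|H|$ edges and degree at most $\Delta$. Let $\mathcal T(H)$ be the convex hull of the indicator vectors of its spanning trees. Then for every $r>0$
\begin{equation}\label{eq:weak}
\lim_{\rho\to0}\cE_H(r\beta_c)=1-\min_{x\in\mathcal T(H)}\sum_{e\in H}G_r(x_e).
\end{equation}
The ratio $\beta^*(H)/\beta_c$ converges to a limit that is at most $r_k$. The limit is $(k-1)r_k/|H|$ if $H$ is a tree or is edge-transitive.
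\item[(b)] For $1\leq\delta\leq\Delta$, the number $N_\delta$ of variables of degree at least $\delta$ has $\beta^*(N_\delta)\leq(1-1/\Delta)\beta_c$, and
\[
\lim_{\rho\to0}\frac{\beta^*(N_\delta)}{\beta_c}=r_{\Delta+1},\qquad
\lim_{\rho\to1}\frac{\beta^*(N_\delta)}{\beta_c}=1-\frac1\Delta .
\]
\end{enumerate}
\end{proposition}

For trees, cycles and cliques, the limit in (a) is the value that the boundary of \cite{I97,DJ04} would give if the $p^k$ tuples were independent tests containing $p$ signals. This rule fails for general motifs, because true dense submotifs add to the noise. For a $4$-clique with one pendant edge it predicts $(\sqrt5-1)^2/7\approx0.218$, whereas (\ref{eq:weak}) gives $\sqrt3-3/2\approx0.232$.

\subsection{Persistent-correlation counting}

Let $\cM(\rho)$ be the model in which, under each of the $m$ treatments, a variable is either uncorrelated with all others or has one partner, with correlation $\rho\in(0,1)$. Partners may change between treatments. Following \cite{HR11}, a variable is \emph{persistent} if it has a partner in every treatment. The number $N^\wedge$ of persistent variables is a local count of order $m+1$: take $a(C)$ to be the number of persistent vertices of $C$ that are adjacent to all its other vertices. Define
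\[
\ell(q)=\log\frac{\sqrt{1-\rho^2}}{1-\rho q},\qquad
\iota(q)=\log\frac{1-\rho q}{\sqrt{(1-\rho^2)(1-q^2)}},
\]
\begin{equation}\label{eq:g}
g(\beta)=\min_{\rho\leq q<1}\big\{\beta\iota(q)+(1-\beta\ell(q))_+\big\}.
\end{equation}
Since $\ell(\rho)=1/\beta_c$ and $\iota\geq0$ vanishes only at $\rho$, we have $g(\beta)>0$ if and only if $\beta<\beta_c$. In that range, differentiation shows that the minimum is attained at
\begin{equation}\label{eq:qstar}
q=\min\left\{\frac{\sqrt{1+8\rho^2}-1}{2\rho},\ \frac{1-e^{-1/\beta}\sqrt{1-\rho^2}}{\rho}\right\}.
\end{equation}

\begin{proposition}\label{prop:persist}
In the model $\cM(\rho)$ the exponent of $N^\wedge$ is
\[
\cE(\beta)=1-m\,g(\beta).
\]
The threshold $\beta^*(N^\wedge)$ increases to $\beta_c$ as $m\to\infty$, and
\begin{equation}\label{eq:sandwich}
\frac{1-1/m}{1/\beta_c+\log2}\leq\beta^*(N^\wedge)\leq(1-1/m)\beta_c .
\end{equation}
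In contrast, if $n/\log p\to\beta\in(0,\beta_c)$, then for every $m\geq1$ and every procedure that declares variables persistent or not, the worst case expected number of misclassified variables is at least a constant times $p$.
\end{proposition}

Suppose instead that the partners have arbitrary unknown correlations, with magnitudes in $[\rho,1-\epsilon]$. Put $b=\exp\{-2(1-1/m)/\beta\}$. By (\ref{eq:suff}) and (\ref{eq:sandwich}), $N^\wedge$ can be estimated consistently if $1-\rho^2<b$, and cannot if $1-\rho^2>4b$.

The lower bound does not require $n$ to grow. It also gives a complete answer in the regime of \cite{HR11}, where $n$ is fixed and the correlation varies with $p$.

\begin{proposition}\label{prop:fixed}
Fix $n\geq3$ and let $\rho_p\in(0,1)$. For the count $N^\wedge$ in the model $\cM(\rho_p)$, we have $\cR\to0$ if and only if
\begin{equation}\label{eq:fixed}
p^{1-1/m}(1-\rho_p^2)^{(n-2)/2}\to0 .
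\end{equation}
When (\ref{eq:fixed}) holds, a consistent and unbiased estimator is
\begin{equation}\label{eq:simple}
\hat N=\sum_{i=1}^p\prod_{t=1}^m\frac{d_i^t-(p-1)P_0}{P_1-P_0}.
\end{equation}
Here $d_i^t=|\{j\neq i:|r_{ij}^t|>\rho_p\}|$, $P_0=P_0(\rho_p,n)$, and $P_1$ is the probability that $|r|>\rho_p$ for a pair with correlation $\rho_p$.
\end{proposition}

For $m=1$, condition (\ref{eq:fixed}) reads $\rho_p\to1$, in agreement with the broken sample threshold of \cite{JWX25}.

\section{Numerical illustration}\label{sec:num}

Table \ref{tab} evaluates (\ref{eq:g}) and (\ref{eq:qstar}). With four treatments, as in the gene expression study of \cite{HR11}, and with $\rho=0.5$, counting the persistent variables takes $45\%$ of the samples needed to find them. These are first order values as $p\to\infty$. They ignore factors that are powers of $n$, which may matter at moderate $p$.

\begin{table}[ht]
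\centering
\begin{tabular}{|c||c|c|c|c|}\hline
$m$&$\rho\to0$&$\rho=0.5$&$\rho=0.8$&$\rho\to1$\\ \hline
1&0&0&0&0\\
2&0.250&0.300&0.362&0.500\\
3&0.333&0.400&0.483&0.667\\
4&0.382&0.450&0.543&0.750\\ \hline
\end{tabular}
\caption{The ratio $\beta^*(N^\wedge)/\beta_c$ of the sample sizes needed to count and to screen for persistent variables over $m$ treatments.}
\label{tab}
\end{table}

\section{Conclusions}

Below the phase transition of correlation screening, the data still determine the frequencies of some motifs and do not determine the frequencies of others. Formula (\ref{eq:exponent}) says which are which, and gives the minimax exponent of every local count. The results assume normal samples and bounded degree, and the exact exponent assumes a finite set of correlation values. For a continuum of values, our upper and lower thresholds agree as $\rho\to1$. The exact constant at intermediate $\rho$ remains open, as does the corresponding theory for partial correlations.

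\appendix
\section{Proofs of Propositions}

\subsection{Definitions and fundamental lemmas}

Throughout, $K$ denotes a constant that does not depend on $n$, $p$ or $\Gamma$, and $\asymp$ denotes equality up to such constants. Put $d=n-1$ and, for motifs of size $k$, $d'=d-k-1$.

\medskip\noindent{\bf Densities}

Let $\mu_C$ be the law of $(U_1,\dots,U_k)$ under the motif $C$, with expectation $E_C$. Thus $\mu_0$ is uniform. Take $m=1$. Writing the $k$ centered data vectors in polar coordinates, with radii $\sqrt d\,\sigma_i$, shows that $d\mu_C/d\mu_0$ is the following function of the sample correlation matrix $R$:
\begin{equation}\label{eq:L}
L_C(R)=b_d^k(\det C)^{-d/2}\int_{(0,\infty)^k}e^{-d\Phi(\sigma)}\prod_i\frac{d\sigma_i}{\sigma_i},
\end{equation}
\[
\Phi(\sigma)=\tfrac12\sigma^T(C^{-1}\circ R)\sigma-\sum_i\log\sigma_i-\tfrac k2 .
\]
Here $\circ$ is the entrywise product and $b_d=2(d/2e)^{d/2}/\Gamma(d/2)\asymp\sqrt d$. For $d\geq k$ the null density of $R$ is $f_0(R)=\kappa_d(\det R)^{d'/2}$, where $\kappa_d\asymp d^{k(k-1)/4}$ \cite[Sec.~7.6]{A03}. For general $m$, both $L_C$ and $f_0$ are products over the treatments. The density of $R$ under $C$ is $f_C=f_0L_C$. Put $\ell_C=I_0-I_C$.

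\begin{lemma}\label{lem:density}
Fix $C\in\cQ_k$ and let $d\to\infty$.
\begin{enumerate}
\item[(a)] The function $\ell_C$ is continuous and bounded on $\cQ_k$, and $\ell_C\leq\bar\ell_C$. Uniformly on $\cQ_k$, $L_C\asymp e^{d\ell_C}$ and $f_C\asymp d^{\nu/2}e^{-d'I_C}$.
\item[(b)] Fix $Q\in\cQ_k$. There is $\theta_C\in\mathbb R^\nu$ such that $L_C(Q+x/d)/L_C(Q)\to e^{\theta_C\cdot x}$ uniformly for $x\in[-1,1]^\nu$. The map $C\mapsto\theta_C$ is injective. If $C$ is connected, the non-zero coordinates of $\theta_C$ connect $\{1,\dots,k\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work in one treatment at a time. From (\ref{eq:rate}), $\ell_C(R)=-\frac12\log\det C-\min\Phi$. By the Schur product theorem, the eigenvalues of $C^{-1}\circ R$ lie between the extreme eigenvalues of $C^{-1}$, for every $R$ in the compact closure of $\cQ_k$. Hence $\Phi$ is strongly convex, and tends to infinity at the boundary of $(0,\infty)^k$ and at infinity, uniformly in $R$. Its minimizer is continuous in $R$ and stays in a compact set. Laplace's method therefore applies to (\ref{eq:L}) uniformly and gives $L_C\asymp e^{d\ell_C}$. The estimate of $f_C$ follows because $(d-d')\ell_C$ is bounded. The eigenvalues of $C^{-1}$ are at least $1/k$, so $\min\Phi\geq-\frac k2\log k$. This proves (a).

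Let $\sigma^*$ be the minimizer at $R=Q$. Put $D=\mathrm{diag}(\sigma^*)$ and $W=DC^{-1}D$. Replacing $Q$ by $Q+x/d$ multiplies the integrand of (\ref{eq:L}) by $\exp\{-\sum_{i<j}\sigma_i\sigma_j(C^{-1})_{ij}x_{ij}\}$. Laplace's method gives the limit in (b), with $\theta_{C,ij}=-W_{ij}$. The equation $\nabla\Phi(\sigma^*)=0$ says that $\sum_jW_{ij}Q_{ij}=1$ for each $i$. So $\theta_C$ determines the diagonal of $W$ as well. It then determines $C$, which is the correlation matrix of $W^{-1}$. Finally, the graphs of a positive definite matrix and of its inverse have the same components.
\end{proof}

Since $I_B-2I_C=-I_0-\ell_B+2\ell_C$ tends to $-\infty$ at the boundary of $\cQ_k$, the maximum in (\ref{eq:exponent}) can be restricted to a compact set, locally uniformly in $\beta>0$. It is therefore attained, and $\cE_C$ is continuous.

\medskip\noindent{\bf Cut-free kernels}

Let $d\geq k$. Call a bounded function $\phi$ on $\cQ_k$ \emph{cut-free} if the following holds for each partition of $\{1,\dots,k\}$ into two non-empty sets: the integral of $\phi f_0$ over the coordinates that cross the partition is zero, for all values of the other coordinates. Here $\phi f_0$ is extended by zero outside $\cQ_k$. We use the following sufficient condition.
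\begin{quote}
$(\ast)$ $\phi f_0$ is a sum of terms $(\prod_{e\in F}\partial_e)w$, where $w$ is smooth and compactly supported in $\cQ_k$, and the coordinates in $F$ connect $\{1,\dots,k\}$.
\end{quote}
It is sufficient because each such $F$ contains a coordinate that crosses any given partition.

Call two $k$-tuples $\bi,\bj$ \emph{linked} if every component of $\Gamma_\bi$ meets $\bj$ or has an edge to $\bj$, and the same holds with $\bi$ and $\bj$ interchanged.

\begin{lemma}\label{lem:cut}
Let $\phi$ be cut-free and let $\Gamma$ be any network of degree at most $\Delta$. Then $E[\phi(R_\bi)]=0$ whenever $\Gamma_\bi$ is disconnected, and $\phi(R_\bi)$ and $\phi(R_\bj)$ are uncorrelated unless $\bi,\bj$ are linked. Consequently
\begin{equation}\label{eq:var}
\var\Big(\sum_\bi\phi(R_\bi)\Big)\leq K\sum_\bi E[\phi(R_\bi)^2],
\end{equation}
where $K$ depends only on $k$ and $\Delta$.
\end{lemma}

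\begin{proof}
Fix a partition $V,V^c$ of $\{1,\dots,k\}$. Apply a Haar distributed orthogonal matrix to the scores indexed by $V$, independently in each treatment, and let $\bar\phi$ be the resulting average of $\phi$. It is invariant under separate orthogonal transformations of the two groups of scores, so it is a function of $(R_V,R_{V^c})$. By invariance of $\mu_0$ it equals $E_0[\phi\mid R_V,R_{V^c}]$, which is zero. Thus $\bar\phi=0$ almost everywhere under $\mu_0$, and hence under every $\mu_B$.

Now let $V$ be a component of $\Gamma_\bi$ that is not all of $\bi$. The law of $U_V$ is orthogonally invariant. So $\phi(R_\bi)$ has conditional mean zero, given any collection of scores that contains $U_{\bi\setminus V}$ and is independent of $U_V$. This gives the first claim.

Suppose that $\bi,\bj$ are not linked, say because a component $V$ of $\Gamma_\bi$ neither meets $\bj$ nor has an edge to it. If $V$ is all of $\bi$, the two terms are independent. Otherwise, conditioning on the scores in $(\bi\setminus V)\cup\bj$ shows that they are uncorrelated.

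If $\bi,\bj$ are linked, every vertex of $\bj$ is within distance $k$ of $\bi$. So each tuple is linked to a bounded number of tuples. Bounding each covariance by the average of the two second moments gives (\ref{eq:var}).
\end{proof}

We will also use that, by bounded degree, at most $Kp^c$ tuples $\bi$ have $c(\Gamma_\bi)=c$.

\medskip\noindent{\bf Poisson clusters}

Let $\cP=\cC_1\cup\dots\cup\cC_k$. For each $A\in\cP$, independently, draw a Poisson number of \emph{clusters} of type $A$, with mean $\lambda_A$. Each cluster is an independent tuple of scores with law $\mu_A$. The clusters, marked by their types, form a Poisson process $Z$ with intensity $\Lambda=\sum_A\lambda_A\,\delta_A\otimes\mu_A$. Let $\Xi$ be the unordered set of all the scores, with the types and the grouping forgotten.

We use two standard facts. Let $D_yF(Z)=F(Z+\delta_y)-F(Z)$. The Fock space identity \cite[Thm.~1.1]{LP11} states that for square integrable $F$
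\begin{equation}\label{eq:fock}
\var F(Z)=\sum_{c\geq1}\frac1{c!}\int\big(E[D_{y_1}\cdots D_{y_c}F(Z)]\big)^2\Lambda^c(dy).
\end{equation}
The Mecke formula \cite[Ch.~4]{LP17} states that for $f\geq0$
\begin{equation}\label{eq:mecke}
E\sum_{y_1,\dots,y_c\in Z\text{ distinct}}f(y,Z)=\int E\,f\big(y,Z+\textstyle\sum_j\delta_{y_j}\big)\,\Lambda^c(dy).
\end{equation}
For a function of $\Xi$ and a tuple of scores $x$, we write $D_x$ for the change caused by adding all the scores in $x$.

\begin{lemma}\label{lem:poisson}
Suppose that $\lambda_A\geq\lambda$ for all $A\in\cP$, and that $|F|\leq1$. For single scores $x_1,\dots,x_k$ let $h(x)=E[D_{x_1}\cdots D_{x_k}F(\Xi)]$. Then
\[
\lambda^{c(B)}E_B[h^2]\leq4^kk!\qquad\text{for every }B\in\cC_k .
\]
\end{lemma}

\begin{proof}
The operators that add a score commute. Expanding the product gives, for non-empty $J\subset\{1,\dots,k\}$,
\begin{equation}\label{eq:mobius}
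\prod_{i\in J}D_{x_i}=\sum_{\emptyset\neq V\subset J}(-1)^{|J\setminus V|}D_{x_V}.
\end{equation}
Apply this to each component $J_1,\dots,J_c$ of $B$. Then $h$ is a signed sum of fewer than $2^k$ terms $E[D_{x_{V_1}}\cdots D_{x_{V_c}}F(\Xi)]$, with $\emptyset\neq V_j\subset J_j$. Under $\mu_B$ the tuples $x_{V_j}$ are independent, and $x_{V_j}$ is distributed as a cluster of type $B_{V_j}\in\cP$. Regard $F(\Xi)$ as a function of $Z$. The term of order $c$ in (\ref{eq:fock}) then shows that each term of $h$ has second moment at most $c!\lambda^{-c}$ under $\mu_B$. The triangle inequality finishes the proof.
\end{proof}

\medskip\noindent{\bf The prior}

Set $\lambda=p/(6k|\cP|)$ and take rates $\lambda_A\in[\lambda,3\lambda]$. The number of scores in $\Xi$ has mean at most $p/2$, and it exceeds $p$ with exponentially small probability. Form $\Gamma$ as the direct sum of the types of all the clusters, add isolated variables to reach size $p$, and relabel uniformly at random. If $\Xi$ has more than $p$ scores, let $\Gamma$ have no edges. Then $\Gamma\in\cC_p$. Its U-scores are obtained from $\Xi$ by a randomization that does not depend on the rates.

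For lower bounds it suffices to consider randomized functions of the U-scores. To see this, fix $n$ and $p$. Give the log standard deviations independent uniform priors on $[-A_1,A_1]$, and give the means independent uniform priors on $[-A_2,A_2]$. Besides the U-scores, the data consist of the log sample standard deviations and the sample means. These are the parameters just drawn plus shifts. Let $A_2\to\infty$ and then $A_1\to\infty$. The shifts become negligible, so that in total variation these statistics are arbitrarily close to being independent of $(\Gamma,U_1,\dots,U_p)$. All our losses are bounded for fixed $p$, once $\hat N$ is truncated to the range of $N$.

\begin{lemma}\label{lem:lower}
Let $C\in\cC_k$ be active, and define
\[
M=\sum_{B\in\cC_k}p^{c(B)}L_B,\qquad S=p^2E_0[L_C^2/M].
\]
If $S=o(p)$, then $\cR\geq K^{-1}\min\{1,1/S\}$ for large $p$. Here $n\geq3$ is arbitrary. The correlation values may vary with $p$, provided that $k$, $|\cP|$ and the values of $a$ stay fixed.
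\end{lemma}

\begin{proof}
For $0\leq s\leq2^{-k}\lambda$ let $\Xi_s$ have the rates
\[
\lambda_A(s)=2\lambda+s\sum_{\emptyset\neq V\subset\{1,\dots,k\}}(-1)^{k-|V|}1\{C_V=A\}\ \in[\lambda,3\lambda].
\]
Let $|F|\leq1$. The derivative of a Poisson expectation with respect to its mean is the expected effect of one more point. With (\ref{eq:mobius}) this gives
\[
\frac{d}{ds}E[F(\Xi_s)]=\sum_{V\neq\emptyset}(-1)^{k-|V|}\int E[D_{x_V}F(\Xi_s)]\,\mu_C(dx)=E_0[h_sL_C],
\]
where $h_s$ is the function in Lemma \ref{lem:poisson}. By that lemma and the Cauchy--Schwarz inequality,
\[
|E_0[h_sL_C]|\leq\big(E_0[h_s^2M]\big)^{1/2}\big(E_0[L_C^2/M]\big)^{1/2}\leq K\sqrt S/p .
\]
So the total variation distance between the laws of $\Xi_0$ and $\Xi_s$ is at most $Ks\sqrt S/p$. The same bound holds for the U-scores under the two priors. Take $s=\eta p\min\{1,S^{-1/2}\}$, with a constant $\eta>0$ so small that $s\leq2^{-k}\lambda$ and the distance is at most $1/2$.

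The count $N$ is additive over direct sums. Its sum over the clusters has mean $\sum_A\lambda_A(s)N(A)$ and variance at most $Kp$. By M\"obius inversion of (\ref{eq:local}), the two means differ by
\[
s\sum_V(-1)^{k-|V|}N(C_V)=s\,a(C).
\]
Since $s/\sqrt p\to\infty$, under each prior $N(\Gamma)$ is within $s|a(C)|/4$ of the corresponding mean with probability $1-o(1)$. The test that chooses the mean nearer to $\hat N$ has error probabilities summing to at least $1/2$. Hence, under one of the priors, $|\hat N-N|\geq s|a(C)|/4$ with probability at least $1/4-o(1)$.
\end{proof}

\subsection{Proof of Prop.~\ref{prop:main}}

\noindent\emph{Lower bounds.} Let $C$ be an active motif with $\cE_C(\beta)=\cE(\beta)$. By Lemma \ref{lem:density}(a), the boundedness of $\cQ_k$ and the continuity of $\cE_C$,
\[
S=\int_{\cQ_k}\frac{p^2f_C^2}{\sum_Bp^{c(B)}f_B}\leq Kd^{\nu/2}\,p^{\cE_C(d'/\log p)}=p^{\cE(\beta)+o(1)} .
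\]
If $\cE(\beta)<1$, then $S=o(p)$. Lemma \ref{lem:lower} gives (a) and the lower bound in (b).

\medskip\noindent\emph{Upper bounds.} Let $N_C$ be the number of copies of $C$. Then $N$ is the finite sum of $a(C)N_C/k!$ over the active $C\in\cC_k$, $k\leq k_0$. It suffices to construct, for each connected $C$, an unbiased estimator of $N_C$ with variance at most $p^{2-\cE_C(\beta)+o(1)}$.

Let $Q$ attain the maximum in (\ref{eq:exponent}). Let $\mathcal B$ be the set of connected motifs in $\cC_k$, and let $\theta_B$ be given by Lemma \ref{lem:density}(b) at this $Q$. Fix a smooth probability density $w$ supported in $[-1,1]^\nu$. For $A\in\mathcal B$ define
\[
\pi_A(\theta)=\prod_{e:\,\theta_{A,e}\neq0}\theta_e\prod_{B\in\mathcal B\setminus\{A\}}\|\theta-\theta_B\|^2,\qquad\psi_A=\pi_A(-\nabla)w .
\]
Integration by parts gives $\int\psi_A(x)e^{\theta\cdot x}dx=\pi_A(\theta)\int w(x)e^{\theta\cdot x}dx$. The $\theta_B$ are distinct, so $\pi_A(\theta_B)\neq0$ exactly when $A=B$. Therefore the matrix
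\[
\int\psi_A(x)\,\frac{L_B(Q+x/d)}{L_B(Q)}\,dx,\qquad A,B\in\mathcal B,
\]
converges to an invertible diagonal matrix. For large $d$ there is thus a linear combination $\psi$ of the $\psi_A$, with bounded coefficients, such that
\[
\int\psi(x)\,\frac{L_B(Q+x/d)}{L_B(Q)}\,dx=1\{B=C\},\qquad B\in\mathcal B .
\]
Define
\[
\phi(R)=\frac{d^\nu\,\psi(d(R-Q))}{f_0(R)L_C(Q)},\qquad\hat N_C=\sum_\bi\phi(R_\bi).
\]
By Lemma \ref{lem:density}(b), $\phi$ satisfies $(\ast)$. We have $E_B[\phi]=1\{B=C\}$ for connected $B$ by construction, and $E_B[\phi]=0$ for disconnected $B$ by Lemma \ref{lem:cut}. So $\hat N_C$ is unbiased.

On the support of $\phi$ we have $f_0(R)\asymp f_0(Q)$ and $L_B(R)\asymp L_B(Q)$. Hence $E_B[\phi^2]\leq Kd^\nu f_B(Q)/f_C(Q)^2$ for every $B\in\cC_k$. By (\ref{eq:var}) and Lemma \ref{lem:density}(a),
\[
\var(\hat N_C)\leq Kd^{\nu/2}\sum_{B\in\cC_k}p^{c(B)}e^{d'(2I_C(Q)-I_B(Q))}=p^{2-\cE_C(\beta)+o(1)} .
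\]
This completes the proof. \qed

\subsection{Proof of Prop.~\ref{prop:locate}}

(a) The term $B=C$ in (\ref{eq:exponent}) is $1-\beta I_C(Q)$. So $\cE_C(\beta)=1$ if and only if all terms are at least one at $Q=C$, that is, if and only if $\beta\geq\beta^\circ(C)$.

Let $\beta<\beta^\circ(C)$ and $\beta'>\beta$, and let $Q$ be optimal at $\beta$. Below, divergences are summed over treatments. Let $\Sigma$ be the rescaling of $Q$ with $I_C(Q)=\KL(\Sigma\|C)$. Put $s=\beta/\beta'$ and $\Sigma'=s\Sigma+(1-s)C$, and let $Q'$ be the correlations of $\Sigma'$. By convexity,
\[
I_C(Q')\leq\KL(\Sigma'\|C)\leq sI_C(Q),
\]
and the second inequality is strict unless $Q=C$. Scale invariance gives $I_B(Q')=\min_D\KL(\Sigma'\|DBD)$. The difference $\KL(\Sigma'\|DBD)-\KL(\Sigma'\|C)$ is affine in $\Sigma'$, so
\[
I_B(Q')-\KL(\Sigma'\|C)\geq s\big(I_B(Q)-I_C(Q)\big)+(1-s)I_B(C).
\]
Combining the two displays,
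\[
\beta'\big(I_B(Q')-2I_C(Q')\big)\geq\beta\big(I_B(Q)-2I_C(Q)\big)+(\beta'-\beta)I_B(C),
\]
with strict inequality unless $Q=C$. Every term of (\ref{eq:exponent}) has therefore strictly increased, except when $B=Q=C$, and then the term equals one. Hence $\cE_C(\beta')>\cE_C(\beta)$.

(b) The motif with no edges gives $\cE_C(\beta)\leq2-k+\beta\bar\ell_C$, since $I_0-2I_C\leq\ell_C$. This is the lower bound. If $\beta>\frac{k-2}{k-1}\beta^\circ(C)$, then for $c(B)\geq2$
\[
\beta I_B(C)>\frac{k-2}{k-1}\,(c(B)-1)\geq c(B)-2 .
\]
So all terms of (\ref{eq:exponent}) are positive at $Q=C$.

(c) Let $\beta>\beta^\circ(C)$, and list the tuples with $\|R_\bi-C\|<\eta$. Each copy is missed with probability $o(1)$. For every $B\neq C$ we have $c(B)-\beta I_B(C)<1$. So for small $\eta$, Lemma \ref{lem:density}(a) shows that the expected number of listed copies of $B$ is $o(p)$.

Let $\beta<\beta^\circ(C)$, and choose a disconnected $B$ with $\beta I_B(C)<c(B)-1$. Use the Poisson prior with all rates equal to $2\lambda$. Given any procedure, let $f(x,\Xi)$ be the probability that it lists the variables with scores $x\subset\Xi$. Set $f=0$ if $\Xi$ has more than $p$ scores, and put $h(x)=Ef(x,\Xi\cup x)$.

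Apply (\ref{eq:mecke}) twice. The expected number of listed clusters of type $C$ is $2\lambda E_C[h]$. The expected number of listed tuples made from $c(B)$ clusters, whose types are the components of $B$, is $(2\lambda)^{c(B)}E_B[h]$. These last tuples are all errors. So either the expected number of errors exceeds $p$, or $E_B[h]\leq Kp^{1-c(B)}$. Under $\mu_C$, $d^{-1}\log(L_C/L_B)\to I_B(C)$ in probability, by Lemma \ref{lem:density}(a). In the second case we therefore have, for small $\eta>0$,
\[
E_C[h]\leq o(1)+p^{\beta I_B(C)+\eta}E_B[h]=o(1).
\]
Then $2\lambda-o(p)$ copies are missed on average. \qed

\subsection{Proof of Prop.~\ref{prop:unknown}}

Fix $2\leq k\leq k_0$. Let $O\subset\cQ_k$ be the open set of motifs whose coordinates of magnitude greater than $\rho'$ connect $\{1,\dots,k\}$. The connected motifs allowed by the hypotheses form a compact subset of $O$. This subset is a finite disjoint union of compact sets, one for each pattern of zeros, and $a$ is constant on each. Choose a smooth function $h$, compactly supported in $O$, that equals this constant on a neighborhood of each of these sets.

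For $e=(t,i,j)$ let $\omega_e(R)=((R^t)^{-1})_{ij}$, so that $\partial_ef_0=d'\omega_ef_0$. Let $\tau$ range over the sets of $k-1$ coordinates that form a spanning tree, and put $\omega_\tau=\prod_{e\in\tau}\omega_e$. Inversion preserves components, so $\sum_\tau\omega_\tau^2>0$ on $O$. Define
\[
h_\tau=\frac{h\,\omega_\tau}{\sum_{\tau'}\omega_{\tau'}^2},\qquad
\phi_k=\frac1{f_0}\sum_\tau\Big(\prod_{e\in\tau}\frac{\partial_e}{d'}\Big)(h_\tau f_0)=\sum_\tau\prod_{e\in\tau}\Big(\omega_e+\frac{\partial_e}{d'}\Big)h_\tau .
\]
The first expression for $\phi_k$ shows that it satisfies $(\ast)$. The second shows that it is supported in $O$ and that $|\phi_k-h|\leq K/n$. Let
\[
\hat N=\sum_{k=2}^{k_0}\frac1{k!}\sum_\bi\phi_k(R_\bi).
\]

Disconnected tuples contribute zero to $E[\hat N]$, by Lemma \ref{lem:cut}. There are at most $Kp$ connected tuples. For each of them and for fixed $\eta>0$, Chebyshev's inequality applied to the sample covariances gives $P(\|R_\bi-\Gamma_\bi\|>\eta)\leq K/n$. Hence $|E[\phi_k(R_\bi)]-a(\Gamma_\bi)|\leq K/n$, and the bias of $\hat N$ is at most $Kp/n$.

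Suppose that $\Gamma_\bi$ has $c$ components. If $R_\bi\in O$, then some $c-1$ coordinates that join these components into a tree all exceed $\rho'$ in magnitude. For a given tree this has probability $P_0(\rho',n)^{c-1}$. To see this, remove leaf components one at a time, using that the relevant score in a leaf component is uniform and independent of the other components. By (\ref{eq:var}),
\[
\var(\hat N)\leq K\sum_{c=1}^{k_0}p^cP_0(\rho',n)^{c-1}\leq Kp\,(1+pP_0(\rho',n))^{k_0-1}.
\]
This proves (\ref{eq:unknown}). \qed

\subsection{Proof of Prop.~\ref{prop:auto}}

(a) For small $\rho$, every graph $B$ on $k$ vertices of degree at most $\Delta$ belongs to the model. Let $\beta=r\beta_c\sim2r/\rho^2$. Taking $Q=H$ shows that $\cE_H(\beta)\geq2-k$. The term $B=H$ then shows that a maximizer satisfies $\beta I_H(Q)\leq k-1$, and hence $Q=\mathbf I+O(\rho)$.

For such $Q$, the optimal scaling in $I_B(Q)$ is $D=\mathbf I+O(\rho)$, and the off-diagonal entries of $DQD$ are $Q_e+O(\rho^2)$. For $\Sigma,\Sigma'=\mathbf I+O(\rho)$ we have $\KL(\Sigma\|\Sigma')=\frac14\|\Sigma-\Sigma'\|_F^2+O(\rho^3)$. Therefore
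\[
I_B(Q)=\tfrac12\sum_e\big(Q_e-\rho1\{e\in B\}\big)^2+O(\rho^3).
\]
Substituting $Q_e=\rho(1\{e\in H\}+y_e/\sqrt r)$, we find that $\cE_H(r\beta_c)$ converges to
\[
\max_y\min_B\Big\{2-c(B)-\|y\|^2+\sum_{e\in H\setminus B}(r+2\sqrt r\,y_e)+\sum_{e\in B\setminus H}(r-2\sqrt r\,y_e)\Big\}.
\]
If $B$ is restricted to subgraphs of $H$, an optimal $y$ is non-negative and supported on $H$. For such $y$, replacing any $B$ by $B\cap H$ does not increase the expression. So the restriction does not change the value. With $w_e=r+2\sqrt r\,y_e$, the limit is
\begin{equation}\label{eq:weak2}
1-\min_{y\geq0}\Big\{\|y\|^2+\max_{F\subset H}\Big(c(H\setminus F)-1-\sum_{e\in F}w_e\Big)\Big\}.
\end{equation}

Edmonds' theorem \cite{E70}, applied to the forests of $H$, states the following. For $w\geq0$, the maximum of $\sum_ez_e$, over $z\leq w$ in the convex hull of the indicator vectors of forests, equals $\min_F\{\sum_{e\in F}w_e+k-c(H\setminus F)\}$. This convex hull consists of the non-negative vectors dominated by a point of $\mathcal T(H)$. So the maximum also equals $\max_{x\in\mathcal T(H)}\sum_e\min\{x_e,w_e\}$. Since $\sum_ex_e=k-1$ on $\mathcal T(H)$, the inner maximum in (\ref{eq:weak2}) is $\min_{x\in\mathcal T(H)}\sum_e(x_e-w_e)_+$. Finally,
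\[
\min_{y\geq0}\{y^2+(x-r-2\sqrt r\,y)_+\}=G_r(x),
\]
which proves (\ref{eq:weak}).

The right side of (\ref{eq:weak}) is strictly increasing in $r$ while it is below one. Hence $\beta^*(H)/\beta_c$ converges to the infimum of the $r$ at which it is positive. Taking $x$ to be a spanning tree bounds it below by $1-(k-1)G_r(1)$, with equality when $H$ is a tree. This quantity is positive exactly for $r>r_k$. If $H$ is edge-transitive, convexity of $G_r$ shows that $x_e=(k-1)/|H|$ is optimal. The claim then follows from $G_{sr}(sx)=sG_r(x)$.

(b) By Props.~\ref{prop:main} and \ref{prop:locate}(a), consistency is impossible below $\beta^*(N_\delta)$. So (\ref{eq:suff}), with $k_0=\Delta+1$, gives the upper bound.

For small $\rho$ the star on $\Delta+1$ vertices is active, and no active motif is larger. Since $r_k$ increases with $k$, the first limit follows from (a).

The clique $C$ on $\Delta+1$ vertices is active for every $\rho$. It has $\det C=(1-\rho)^\Delta(1+\Delta\rho)$, so $\bar\ell_C=\Delta/\beta_c+O(1)$ as $\rho\to1$. The second limit follows from Prop.~\ref{prop:locate}(b) and the upper bound. \qed

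\subsection{Proof of Prop.~\ref{prop:persist}}

For a single pair with correlation $\rho$ and sample correlation $q$, the minimizer of $\Phi$ has $\sigma_1^2=\sigma_2^2=(1-\rho^2)/(1-\rho q)$. Its functions $I_C$ and $\ell_C$ are therefore $\iota(q)$ and $\ell(q)$. For $B\in\cM(\rho)$ the minimization splits over the pairs. Identifying $B$ with its set of non-zero coordinates,
\begin{equation}\label{eq:split}
I_B(Q)=I_0(Q)-\sum_{e\in B}\ell(Q_e).
\end{equation}
The function $\ell$ is increasing, with $\ell(0)<0<\ell(\rho)$. In particular, the minimum in (\ref{eq:g}) is unchanged if $q$ ranges over $(-1,1)$.

Let $C^\star$ be the star with center $0$ and leaves $1,\dots,m$, in which leaf $t$ is the partner of the center in treatment $t$. It is active. Write $q_t=Q^t_{0t}$. Since $\det Q^t\leq1-q_t^2$, we have $I_{C^\star}(Q)\geq\sum_t\iota(q_t)$. Let $B$ be obtained from $C^\star$ by deleting the edges with $\beta\ell(q_t)<1$. By (\ref{eq:split}), its term in (\ref{eq:exponent}) equals
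\[
1-\beta I_{C^\star}(Q)-\sum_t(1-\beta\ell(q_t))_+\leq1-mg(\beta).
\]
Hence $\cE(\beta)\leq1-mg(\beta)$.

Conversely, let $C$ be any active motif, of size $k\leq m+1$, and let $q\geq\rho$ attain (\ref{eq:g}). Choose $k-1$ non-zero coordinates of $C$ that form a spanning tree, and obtain $Q$ from $C$ by changing them to $q$. Then $I_C(Q)=(k-1)\iota(q)$. Any $B$ omits at least $c(B)-1$ coordinates of the tree. By (\ref{eq:split}),
\[
I_B(Q)-I_C(Q)=\sum_{e\in C\setminus B}\ell(Q_e)-\sum_{e\in B\setminus C}\ell(0)\geq(c(B)-1)\ell(q).
\]
So $\cE_C(\beta)\geq1-(k-1)g(\beta)\geq1-mg(\beta)$. This proves the formula for $\cE$.

The thresholds increase to $\beta_c$ because $g>0$ exactly on $(0,\beta_c)$. Taking $q=\rho$ gives $g(\beta)\leq(1-\beta/\beta_c)_+$. The bound $\ell\leq1/\beta_c+\log2$ gives $g(\beta)\geq1-\beta(1/\beta_c+\log2)$. Together these yield (\ref{eq:sandwich}).

It remains to treat classification. Use the Poisson prior with $k=m+1$ and all rates equal to $2\lambda$. Let $f(u,\Xi)$ be the probability that the variable with score $u$ is declared persistent, with $f=0$ if $\Xi$ has more than $p$ scores. Let $C'$ be $C^\star$ without its last leaf. Centers of clusters of type $C^\star$ are persistent, and centers of clusters of type $C'$ are not. Put $x'=(x_0,\dots,x_{m-1})$ and
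\[
h(x',x_m)=E\big[f(x_0,\Xi\cup x'\cup\{x_m\})-f(x_0,\Xi\cup x')\big].
\]
By (\ref{eq:mecke}), the expected number of misclassified centers of these two types is at least $2\lambda(1-E_{C^\star}[h])-o(1)$.

For each $x'$, the first term of (\ref{eq:fock}) bounds the mean of $h^2$ over uniform $x_m$ by $1/\lambda$. Under $\mu_{C^\star}$, the conditional density of $x_m$ given $x'$ is the likelihood ratio $L$ of one correlated pair. By Lemma \ref{lem:density}(a), $d^{-1}\log L\to1/\beta_c$ in probability. If $\beta<\beta_c$, then for some $\eta>0$ we have $L\leq p^{1-\eta}$ with probability $1-o(1)$. Splitting on this event and using the Cauchy--Schwarz inequality gives
\[
|E_{C^\star}[h]|\leq o(1)+(p^{1-\eta}/\lambda)^{1/2}=o(1).
\]
So the expected number of misclassified variables is at least $2\lambda-o(p)$. \qed

\subsection{Proof of Prop.~\ref{prop:fixed}}

Write $\rho=\rho_p$. Fisher's formula for the density of $r$ \cite[Sec.~4.2]{A03} gives the likelihood ratio of one pair as a constant multiple of
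\[
(1-\rho^2)^{d/2}\int_0^\infty(\cosh v-\rho r)^{-d}\,dv .
\]
Since $\cosh v-\rho r\geq1-\rho+v^2/2$, this is at most $K(1-\rho^2)^{-(n-2)/2}$. Apply Lemma \ref{lem:lower} to $C^\star$, keeping only the motif with no edges in $M$:
\[
S\leq p^{1-m}\sup L_{C^\star}\leq K\big(p^{1-1/m}(1-\rho^2)^{(n-2)/2}\big)^{-m}.
\]
If (\ref{eq:fixed}) fails, $S$ is bounded along a subsequence, and so $\cR$ does not tend to zero.

Now assume (\ref{eq:fixed}). By (\ref{eq:cap}), $P_0\to0$ and $p^{m-1}P_0^m\to0$. For a correlated pair, $r/\sqrt{1-r^2}$ has the law of $(\xi+\chi_d\,\rho/\sqrt{1-\rho^2})/\chi_{d-1}$, where $\xi$ is standard normal and the three variables are independent. Hence $P_1\geq P(\xi>0,\ \chi_d>\chi_{d-1})\geq1/4$.

Put $\phi(r)=(1\{|r|>\rho\}-P_0)/(P_1-P_0)$ and $Y_i^t=\sum_{j\neq i}\phi(r^t_{ij})$, so that (\ref{eq:simple}) is $\sum_i\prod_tY_i^t$. For large $p$ the function $\phi$ is uniformly bounded. It has mean one for a correlated pair. For an uncorrelated pair it has mean zero and second moment at most $KP_0$. Thus $E[Y_i^t]$ is the indicator that $i$ has a partner in treatment $t$. The treatments are independent, so $\hat N$ is unbiased.

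Within one treatment $\phi$ is cut-free with $k=2$. The covariance statement of Lemma \ref{lem:cut} gives $E[(Y_i^t)^2]\leq K(1+pP_0)$. Suppose that $i\neq i'$ are not partners in any treatment. In treatment $t$, the pairs $(i,j)$ and $(i',j')$ can be linked only if $j$ is $i'$ or its partner, and $j'$ is $i$ or its partner. There are at most four such choices, and in each of them both pairs are uncorrelated pairs. Hence $|\mathrm{cov}(Y_i^t,Y_{i'}^t)|\leq KP_0$. By independence of the treatments, the covariance of $\prod_tY_i^t$ and $\prod_tY_{i'}^t$ is also at most $KP_0$ in magnitude. The remaining pairs $(i,i')$, including $i=i'$, number at most $(m+1)p$, and each contributes at most $K(1+pP_0)^m$. Therefore
\[
p^{-2}\var(\hat N)\leq K\Big(P_0+\frac{(1+pP_0)^m}{p}\Big)\to0 .
\]
This completes the proof. \qed

\end{document}
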